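# An Integral Criterion for the Pareto Frontier of Multi-Player Bandits with no Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic multi-player bandit problem with no communication, $m$ players share $K$ arms for $T$ rounds, and collisions destroy rewards without being observed. Liu and Sellke determined the possible trade-offs between the regrets at different gaps $\Delta$, up to a factor $mK^6\log^3T$, using an algorithm that avoids collisions with high probability.

We determine the frontier for such collision-free algorithms up to a factor $O(m^4\log^2K)$, which contains no power of $K$ and does not depend on $T$. Up to this factor, a non-increasing regret curve $\rho$ is achievable if and only if $\rho(x)\ge K\log T/x$ and $\int_x^1\rho\ge\sqrt K\log T/x$ at every relevant scale $x$. For fixed $m$, it follows that the collision-free minimax regret is $\sqrt{KT\log T}$ up to one factor of $\log K$. The previous upper bound was $K^{11/2}\sqrt{T\log T}$. Without the factors $\log T$, our lower bounds hold for all algorithms.

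## 1 Introduction

A multi-player bandit instance is an unknown vector $\mathbf p\in[0,1]^K$. In each round $t\le T$, every player $X\in[m]$ pulls an arm $i_t^X$ and sees a fresh Bernoulli variable $Y_t^X$ of mean $p_{i_t^X}$. She earns $Y_t^X$ if she is alone on that arm, and nothing otherwise. The players may agree on an algorithm $\mathcal A$ and share random bits, but each observes only her own variables $Y^X_t$.

Index the arms so that $p_1\ge\dots\ge p_K$; the players do not know this indexing. The regret $R_T(\mathcal A;\mathbf p)$ is $T(p_1+\dots+p_m)$ minus the expected total earnings. The gap and the gap-dependent regret are
$$\Delta(\mathbf p)=p_m-p_{m+1},\qquad R_{T,\Delta}(\mathcal A)=\sup_{\Delta(\mathbf p)\ge\Delta}R_T(\mathcal A;\mathbf p).$$
We call $\mathcal A$ **collision-free** if, for every $\mathbf p$, the probability that any collision ever occurs is at most $1/T$.

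Throughout, $2\le m<K\le T$, logarithms are natural, and $O(\cdot),\Omega(\cdot)$ hide only absolute constants. We write
$$L=\log T,\qquad \lambda=\log K,\qquad K'=K-m+2,\qquad \Delta_*=\sqrt{KL/T}.$$

### 1.1 Collisions and Implicit Communication

Work on this problem divides according to what a colliding player sees.

1. She is told about the collision. Collisions can then carry messages [BP19, ALK20, BLPS20].
2. She sees the reward $0$. Messages can still be sent. This gives regret of order $\log T/\Delta$ [HCT22, PBJ23]. Gan [Gan26] recently obtained $O(m^{3/2}\sqrt{KT}\log^2(KmT))$ in this model, even for adversarial rewards and without shared randomness.
3. Her feedback is unaffected. This is our model, and the protocols above cannot be run in it.

Bubeck and Budzinski [BB20] found a collision-free algorithm with regret $O(\sqrt{T\log T})$ for $(m,K)=(2,3)$, and proved a matching lower bound in the third model. Bubeck, Budzinski and Sellke [BBS21] obtained $O(mK^{11/2}\sqrt{T\log T})$ for general $m$ and $K$.

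Liu and Sellke [LS22] then studied the dependence on the gap. For every sequence $1=\Delta_0>\dots>\Delta_J=T^{-1/2}$ they gave a collision-free algorithm with
$$R_{T,\Delta}\le O\left(\frac{mK^6\log^2(KT)}{\Delta_j\Delta_{j+1}}\right),\qquad\Delta\in(\Delta_{j+1},\Delta_j].\tag{1.1}$$
They also proved that every algorithm has $R_{T,\Delta}\ge\Omega(1/(\Delta_j\Delta_{j+1}\log T))$ for some such sequence. To our knowledge, these are the best previous bounds without communication.

### 1.2 Main Result

We strengthen both halves of the result of [LS22].

**Theorem 1.** *Let $\Lambda=1$ if $\mathcal A$ is arbitrary, or $\Lambda=L$ if $\mathcal A$ is collision-free. For every $x\in[\sqrt{K'\Lambda/T},1/4]$,*
$$R_{T,x}(\mathcal A)\ge\Omega\left(\frac{K'\Lambda}{x}\right)\qquad\text{and}\qquad\int_x^1R_{T,\Delta}(\mathcal A)\,d\Delta\ge\Omega\left(\frac{\sqrt{K'}\,\Lambda}{x}\right).$$

Since $\int_x^1dy/y=\log(1/x)$, the second bound provides some $y\in[x,1]$ with
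$$R_{T,y}(\mathcal A)\ge\Omega\left(\frac{\sqrt{K'}\,\Lambda}{xy\log(1/x)}\right).\tag{1.2}$$
This is one step of the lower-bound staircase of [LS22], improved by the factor $\sqrt{K'}\Lambda$.

**Theorem 2.** *Let $J\ge1$ and $1=\Delta_0>\dots>\Delta_J>0$, with $\Delta_J\le\lambda\sqrt m\,\Delta_*$. There is a collision-free algorithm with*
$$R_{T,\Delta}\le O\left(\lambda^2L\left(\frac{m^2K}{\Delta}+\frac{m^3\sqrt K}{\Delta_j\Delta_{j+1}}\right)\right),\qquad\Delta\in(\Delta_{j+1},\Delta_j].\tag{1.3}$$
*Its worst-case regret $R_{T,0}$ is at most the right side with $j=J-1$ and $\Delta=\Delta_J$.*

The choice $\Delta_J=T^{-1/2}$ is allowed, and $1/\Delta\le1/(\Delta_j\Delta_{j+1})$. So (1.3) improves the order of (1.1) for every sequence and all $m,K$. Drawing the sequence at random makes our two theorems meet.

Suppose $\Delta_*\le1/4$. Call a non-increasing function $\rho:[\Delta_*,1]\to[0,\infty)$ **admissible** if
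$$\rho(x)\ge\frac{KL}{x}\qquad\text{and}\qquad\int_x^1\rho(\Delta)\,d\Delta\ge\frac{\sqrt K\,L}{x}\qquad\text{for all }x\in[\Delta_*,1/4].$$

**Theorem 3.** *There is an absolute constant $C$ with the following properties.*

1. *If $\mathcal A$ is collision-free, then $\Delta\mapsto Cm\,R_{T,\Delta}(\mathcal A)$ is admissible.*
2. *If $\rho$ is admissible, then some collision-free algorithm has $R_{T,\Delta}\le Cm^3\lambda^2\rho(\Delta)$ for all $\Delta\in[\Delta_*,1/4]$, and $R_{T,0}\le Cm^3\lambda^2\rho(\Delta_*)$.*

For fixed $K$, this determines the collision-free frontier up to a constant factor. For fixed $m$, it determines the frontier up to $O(\log^2K)$.

**Remark 1.1.** As in [LS22], the upper bounds survive arbitrary corruption of the feedback in collisions, since with probability at least $1-1/T$ there is nothing to corrupt. We do not determine the optimal power of $m$. For algorithms that are allowed to collide, a further factor $\log T$ separates our upper and lower bounds.

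### 1.3 Consequences

**Corollary 1.1.** *If $\Delta_*\le1/4$, the minimax regret of collision-free algorithms lies between*
$$\Omega\big(\sqrt{K'T\log T}\big)\qquad\text{and}\qquad O\big((m^{3/2}\sqrt K+m^{5/2})\log K\,\sqrt{T\log T}\big).$$

*Proof.* Take $x=\sqrt{K'L/T}$ in Theorem 1. Take $J=1$ and $\Delta_1=\lambda\sqrt m\Delta_*$ in Theorem 2. If this value is at least $1$, a fixed assignment of distinct arms suffices, as it has regret at most $mT$. ∎

**Corollary 1.2.** *Some collision-free algorithm has $R_{T,\Delta}\le O\big(\lambda^2L(m^2K/\Delta+m^3\sqrt K/\Delta^2)\big)$ for all $\Delta>0$. Conversely, if collision-free algorithms achieve $R_{T,\Delta}\le L(C_1/\Delta+C_2/\Delta^2)$ with $C_1,C_2$ independent of $T$, then $C_2\ge\Omega(\sqrt{K'})$.*

*Proof.* Take $\Delta_j=2^{-j}$. For the converse, use the integral bound at $x=\Delta_*$ and let $T\to\infty$. ∎

The last corollary shows that staircases alone do not describe the frontier at this precision. For the quantity below, the bound (1.3) with a single sequence gives at best order $\sqrt{T\log T}$, as one sees at $\Delta=\Delta_{J-1}$.

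**Corollary 1.3.** *For fixed $m,K$ and $T\to\infty$, the infimum of $\sup_{\mathbf p}\Delta(\mathbf p)R_T(\mathcal A;\mathbf p)$ over collision-free $\mathcal A$ has order $\sqrt{T/\log T}$.*

*Proof.* The lower bound is (1.2) at $x=\Delta_*$. For the upper bound, apply Theorem 3 to
$$\rho(\Delta)=\frac{KL}{\Delta}+\frac{\sqrt{TL}}{\Delta\log(1/\Delta_*)}.$$
This function is admissible because $x\log(1/x)$ increases on $(0,1/4]$. ∎

## 2 Lower Bound

Both inequalities of Theorem 1 come from the following lemma. In this section the arms are not indexed in sorted order.

**Lemma 2.1.** *Suppose either that $\Lambda=1$, or that $\Lambda=L$, $T\ge10^6$ and $\mathcal A$ is collision-free. Let*
$$\sqrt{K'\Lambda/T}\le y_1<\dots<y_N=h\le1/2,$$
*where $N\le\sqrt T$ and $y_{k+1}-y_k\le y_1/\sqrt{K'}$ for all $k<N$. Then*
$$\sum_{k=1}^NR_{T,y_k}(\mathcal A)\ge\frac{h\sigma}{48},\qquad\text{where }\sigma=\frac{K'\Lambda}{10^6\,y_1^2}.$$

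*Proof of Theorem 1.* For $T<10^6$, the case $\Lambda=L$ follows from the case $\Lambda=1$. So we may assume that the lemma applies. Taking $N=1$ and $y_1=x$ gives the first bound.

For the second, put $w=x/\sqrt{K'}$ and $y_k=2x+(k-1)w$. Let $N$ be maximal with $y_N\le1/2$. Then $h\ge1/4$, and $N\le\sqrt T$ because $w\ge T^{-1/2}$. The intervals $(y_k-w,y_k]$ are disjoint subsets of $[x,1]$, and $R_{T,\Delta}$ is non-increasing in $\Delta$. Hence
$$\int_x^1R_{T,\Delta}\,d\Delta\ge w\sum_kR_{T,y_k}\ge\Omega\left(\frac{wK'\Lambda}{x^2}\right)=\Omega\left(\frac{\sqrt{K'}\Lambda}{x}\right).\qquad∎$$

We now prove Lemma 2.1. The obstruction we use, a loop of instances along which the best arms cannot be assigned consistently, is due to [BB20, LS22]. Gaining a logarithm from unlikely observations also goes back to [BB20]. Our loop runs through three *random* arms. With bandit feedback, it can then jump over all gaps smaller than $y_1$ without the players noticing.

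### 2.1 Topological Obstruction

Fix a set $F$ of $m-2$ arms, and a set $V$ of three of the other $K'$ arms. For distinct $a,b\in V$ and $k\le N$, let $\mathbf p^{a,b,k}$ have mean $1$ on $F$, mean $\frac14+h$ at $a$, mean $\frac14+y_k$ at $b$, and mean $\frac14$ elsewhere. Its gap is $y_k$, and $\mathbf p^{a,b,N}=\mathbf p^{b,a,N}$. An arm is **high** in an instance if its mean is at least $\frac14+h$.

Declare $\mathbf p^{a,b,k}$ adjacent to $\mathbf p^{a,b,k+1}$. When $V=\{a,b,c\}$, also declare $\mathbf p^{a,b,1}$ adjacent to $\mathbf p^{a,c,1}$. These instances form a loop with at most $6N$ edges.

Fix a round $t$ and condition on the shared randomness $\omega$. The players then act independently, because none can affect another's feedback. An instance is **settled** if each of its high arms is pulled by exactly one player in round $t$ with probability greater than $3/4$. Failing to collect a high arm costs at least $h$. So an unsettled instance has conditional regret at least $h/4$ in round $t$.

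**Claim 2.2.** *In a settled instance, each high arm has a unique **owner**, meaning a player who pulls it in round $t$ with probability greater than $2/3$.*

*Proof.* Two owners would collide with probability greater than $4/9$, so there is at most one. Suppose there is none. Then each player's odds $o_X$ of pulling the arm are at most $2$. Let $z=\sum_Xo_X$, and let $P_j$ be the probability that exactly $j$ players pull the arm. Then
$$P_1=zP_0,\qquad P_2=\tfrac12\Big(z^2-\sum_Xo_X^2\Big)P_0\ge\tfrac12(z-2)P_1.$$
If $z\le3$ then $P_0\ge P_1/3$, and if $z>3$ then $P_2\ge P_1/2$. In both cases $P_1\le3/4$, a contradiction. ∎

**Claim 2.3.** *If every instance of the loop is settled, then some two adjacent instances have a common high arm with different owners.*

*Proof.* Otherwise each arm of $F$ has a single owner around the loop, and each $a\in V$ has a single owner on the connected set of instances $\mathbf p^{a,\cdot,\cdot}$. Any two arms of $F\cup V$ are both high in some $\mathbf p^{a,b,N}$, where one player cannot own both. The $m+1$ arms of $F\cup V$ would thus have distinct owners, but there are only $m$ players. ∎

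### 2.2 Change of Measure

*Proof of Lemma 2.1.* We may assume $R_{T,y_1}\le\sigma$. Put $s=\lceil\sigma\rceil\le T$, and choose $V$ uniformly at random, independently of $\omega$.

Consider the instance $\mathbf p^{a,b,1}$. A round in which $u\ge2$ players pull arms outside $F$ has regret at least $\frac34(u-2)$. So the expected number of pulls outside $F$ before round $s$ is at most $2\sigma+\frac43\sigma\le4\sigma$. Given $a$ and $b$, the third arm $c$ is uniform among $K'-2\ge K'/3$ arms. It therefore receives at most $12\sigma/K'$ of these pulls in expectation.

Call $(\omega,V)$ **balanced** if, for all six orderings $(a,b,c)$ of $V$, the conditional expected number of pulls of $c$ before round $s$ under $\mathbf p^{a,b,1}$ is at most $300\sigma/K'$. By Markov's inequality, this fails with probability at most $6\cdot12/300<1/4$.

To each edge of the loop we attach an instance $\mathbf q$.

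- For the edge from $\mathbf p^{a,b,k}$ to $\mathbf p^{a,b,k+1}$, let $\mathbf q=\mathbf p^{a,b,k+1}$.
- For the edge from $\mathbf p^{a,b,1}$ to $\mathbf p^{a,c,1}$, let $\mathbf q$ be their coordinatewise maximum.

Fix $t\le s$. Let $P^X_{\mathbf p}$ be the law, given $\omega$, of player $X$'s history up to and including her action in round $t$. By the chain rule, $\mathrm{KL}(P^X_{\mathbf p}\|P^X_{\mathbf q})$ is the sum over arms $i$ of $\mathrm{kl}(p_i,q_i)$ times her expected number of pulls of $i$ before round $t$ under $\mathbf p$. On $[\frac14,\frac34]$, the Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le6(u-v)^2$. So if $(\omega,V)$ is balanced, both endpoints $\mathbf p$ of every edge satisfy
$$\mathrm{KL}(P^X_{\mathbf p}\|P^X_{\mathbf q})\le\frac{1800\,\sigma y_1^2}{K'}=0.0018\Lambda=:\theta.\tag{2.1}$$

Let $E_t$ be the event that $(\omega,V)$ is balanced and the whole loop is settled in round $t$. We show that $\Pr[E_t]\le1/4$. On $E_t$, Claim 2.3 gives an edge $(\mathbf p,\mathbf p')$ and an arm $i$ that is owned by $X$ in $\mathbf p$ and by $Y\ne X$ in $\mathbf p'$.

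**Case 1: $\Lambda=1$.** By (2.1) and Pinsker's inequality, $P^Y_{\mathbf p}$ and $P^Y_{\mathbf p'}$ are within total variation distance $0.06$. Under $\mathbf p$, both $X$ and $Y$ then pull $i$ with probability at least $\frac23\cdot0.6>\frac14$. This contradicts the fact that $\mathbf p$ is settled, so $E_t$ is empty.

**Case 2: $\Lambda=L$.** For any event $H$, the data processing inequality gives
$$\mathrm{KL}(P\|P')\ge P(H)\log\frac1{P'(H)}-\log2.$$
Hence under $\mathbf q$, each of $X$ and $Y$ pulls $i$ with probability at least $\frac13e^{-3\theta/2}$. They collide with conditional probability at least $\frac19e^{-3\theta}$. On the other hand, $\mathcal A$ is collision-free, so the sum of the conditional collision probabilities over all attached instances has expectation at most $6N/T$. Therefore
$$\Pr[E_t]\le54Ne^{3\theta}/T\le54\,T^{-0.49}\le1/4.$$

In both cases, some instance is unsettled in round $t$ with probability at least $1/2$. The round-$t$ regret, summed over the $6N$ triples $(a,b,k)$, thus has expectation at least $h/8$. Summing over $t\le s$ gives $6\sum_kR_{T,y_k}\ge h\sigma/8$. ∎

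## 3 High-Level Overview of the Algorithm

The algorithms of [BBS21, LS22] partition the space of estimates and separate the cells by padding layers. Ours separates incompatible behaviors in time instead.

The players add shared exponential noise to the means at a geometrically decreasing sequence of scales, called levels. At each level, every player finds the top $m$ perturbed arms by herself. They all get the same answer, and their sample counts agree up to a constant factor. So a player who waits for a constant multiple of her own finishing time knows that everyone else has finished, and can safely move. Exploration is done by a single role, the scout, which rotates among the players.

A level is slow when two perturbed means nearly tie at the boundary of the top set. The noise ensures that few arms are involved in such a near-tie. This is why the second term of (1.3) has a smaller power of $K$ than the first.

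In the phase associated with $(\Delta_j,\Delta_{j+1})$, the noise is at most $\Delta_j/2$. If the gap exceeds $\Delta_j$, every perturbed top set is then optimal. To make such instances cost nothing, a background procedure called the survey collects the necessary samples one phase in advance.

Several ingredients have precedents.

- Stabilizing a choice by exponential noise is the idea of Kalai and Vempala [KV05].
- Using shared randomness to get identical outputs from independent samples is the idea behind replicability [ILPS22].
- Pacchiano, Bartlett and Jordan [PBJ23] used the comparability of independent stopping times to schedule communication.
- A single exploring player appears in [ALK20, BLPS20, Gan26], where she is supported by communication.
- Our rule for updating assignments is that of [BBS21], and the division into phases follows [LS22].

## 4 Preliminaries for the Algorithm

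We make no attempt to optimize constants. Set
$$\kappa=100,\qquad\gamma=2\kappa^2,\qquad b=2\gamma,\qquad n_0=\lceil200L\rceil,\qquad Q=\lceil5000\,b^4\lambda^2\rceil.$$

For $v\in\mathbb R^K$ with order statistics $v_{(1)}\ge\dots\ge v_{(K)}$, let $\mathrm{Top}_k(v)$ be the set of indices of the $k$ largest coordinates. Define
$$d_{i,k}(v)=\max\big(v_i-v_{(k+1)},\;v_{(k)}-v_i\big),$$
the distance from $v_i$ to the farther of $v_{(k)}$ and $v_{(k+1)}$. For a set $S$ of $k$ arms, let
$$\mathrm{loss}_k(S)=\sum_{i\le k}p_i-\sum_{i\in S}p_i=\sum_{i\in S\triangle[k]}|p_i-p_k|.\tag{4.1}$$

### 4.1 Elimination with Predictable Cost

Give each player an infinite list of independent samples for each arm, so that her $n$-th pull of the arm reveals the $n$-th entry. All procedures below read initial segments of these same lists. Samples are therefore reused freely.

The following is a standard elimination procedure, in the style of [EMM06]. Its inputs are $k<K$ and $z\in[0,\frac12]^K$.

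**Procedure $\mathrm{Select}(k,z)$.** Start with $U=[K]$ and $A=\emptyset$. For $\ell=0,1,2,\dots$, perform the following stage, whose width is $w=2^{-\ell}$.

1. For each $i\in U$, let $\hat v_i$ be $z_i$ plus the mean of the first $n_0/w^2$ samples of arm $i$.
2. Put $k'=k-|A|$. Let $\hat u\ge\hat u'$ be the $k'$-th and $(k'+1)$-st largest of these values.
3. If $\hat u-\hat u'>w$, stop and output $A$ together with the $k'$ arms of $U$ with largest $\hat v_i$.
4. Otherwise remove from $U$ every arm with $|\hat v_i-\hat u|>2w$. Add to $A$ the removed arms with $\hat v_i>\hat u$.

Let $\mathcal E$ be the event that, for every player, every arm $i$ and every $\ell$ with $n_04^\ell\le T$, the mean of the first $n_04^\ell$ samples is within $2^{-\ell}/8$ of $p_i$. This event is independent of the shared randomness. By Hoeffding's inequality,
$$\Pr[\mathcal E^c]\le2mKTe^{-n_0/32}\le1/T.$$
A stage with $n_04^\ell>T$ can never be completed in actual play. For the analysis, we replace its empirical means by the true means, which changes no action.

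**Lemma 4.1.** *Assume $\mathcal E$, and put $v=\mathbf p+z$. If $\mathrm{Select}(k,z)$ stops, it outputs $\mathrm{Top}_k(v)$. The number $n_i\le\infty$ of samples of arm $i$ that it reads satisfies*
$$\frac{n_0}{2\,d_{i,k}(v)^2}\le n_i\le\frac{50\,n_0}{d_{i,k}(v)^2}.$$
*In particular, the counts $n_i$ of any two players differ by a factor of at most $\kappa$.*

*Proof.* Fix a ranking of the coordinates of $v$. Put $g=v_{(k)}-v_{(k+1)}$ and $d_i=d_{i,k}(v)$. We show inductively that the arms of ranks $k$ and $k+1$ stay in $U$, and that all removed arms are classified correctly.

If this holds at the start of a stage, then $\hat u$ and $\hat u'$ are within $w/8$ of $v_{(k)}$ and $v_{(k+1)}$ respectively. If the procedure stops, then $g>3w/4$. The output is then correct, and $d_i\ge g>3w/4$ for all $i$.

If it does not stop, then $g\le5w/4$, and the following hold.

- The arms of ranks $k$ and $k+1$ have $|\hat v_i-\hat u|\le3w/2$, so they stay.
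- A removed arm has $d_i\ge|v_i-v_{(k)}|>7w/4$, and is classified correctly.
- A retained arm has $d_i\le|v_i-v_{(k)}|+g\le7w/2$.

This completes the induction, and shows that an arm with $d_i=0$ is read forever. For any other arm, let $w_i$ be the last width at which it is read. Then $3w_i/4\le d_i\le7w_i$, where for $w_i=1$ the upper bound follows from $d_i\le3/2$. Since $n_i=n_0/w_i^2$, the lemma follows. ∎

For a power of two $D\le1$, the procedure $\mathrm{Survey}(D)$ runs $\mathrm{Select}(m,0)$, stopping after the stage of width $D/8$ at the latest. It also requires the player to collect $Q$ times as many samples of each arm as it reads. Thus it requires $q_i(D)=Q\min(n_i,64n_0/D^2)$ samples of arm $i$. On $\mathcal E$,
$$\frac{Qn_0}{2\max(d_{i,m}(\mathbf p),D)^2}\le q_i(D)\le\frac{64\,Qn_0}{\max(d_{i,m}(\mathbf p),D)^2}.\tag{4.2}$$

### 4.2 Exponential Perturbations

Let $\xi\in\mathbb R^K$ have independent exponential coordinates of mean $1$. Define
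$$H(v)=\sum_{k\in\{m-1,m\}}\sum_{i=1}^K\frac{n_0}{d_{i,k}(v)^2}.$$

**Lemma 4.2.** *Let $\beta,B>0$, $k<K$ and $v=\mathbf p+\xi/\beta$.*

*(a) For every arm $i$, writing $d=d_{i,k}(v)$,*
$$\mathbb E\big[\mathbf 1_{d<1/\beta}\min(B,n_0/d^2)\big]\le4e\beta\sqrt{n_0B}\;\Pr[i\in\mathrm{Top}_k(v)].$$

*(b) Conditionally on the ranking of the coordinates of $v$, the expectation of $\min(B,H(v))$ is $O(\beta\,g(\beta))$, where*
$$g(\beta)=\min\big(\sqrt{Kn_0B},\,Kn_0\beta\big)+m\sqrt{n_0B}.$$

*Proof.* (a) Condition on the other coordinates, and let $\tau$ be the $k$-th largest of them. Then $d=|v_i-\tau|$, and $i\in\mathrm{Top}_k(v)$ exactly when $v_i>\tau$. At any $y\ge\tau-1/\beta$, the density of $v_i$ is at most $\beta\Pr[v_i>y]\le e\beta\Pr[v_i>\tau]$. Therefore
$$\Pr[d<x]\le2e\beta x\Pr[i\in\mathrm{Top}_k(v)]\qquad\text{for }x\le1/\beta.$$
The expectation in question equals $\int_0^B\Pr\big[d<\min(1/\beta,\sqrt{n_0/u})\big]\,du$, and the bound follows.

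(b) First suppose $\mathbf p=0$ and do not condition. The terms of $H$ with $d_{i,k}\ge1/\beta$ sum to at most $2Kn_0\beta^2$, and part (a) controls the others. Thus
$$\mathbb E\min(B,H)\le\min(B,2Kn_0\beta^2)+8em\beta\sqrt{n_0B}=O(\beta g(\beta)).$$

For general $\mathbf p$, condition on the ranking $i_1,\dots,i_K$ and on $v_{(K)}$. The spacings $y_u=v_{(u)}-v_{(u+1)}\ge0$ have joint density proportional to
$$\prod_{u<K}e^{-\beta uy_u}\cdot\mathbf 1\big\{v_{(K)}+y_u+\dots+y_{K-1}\ge p_{i_u}\text{ for all }u<K\big\}.$$
Without the indicator this is a product measure, namely the law of the spacings when $\mathbf p=0$. The indicator is non-decreasing in $y$, while $\min(B,H)$ is a non-increasing function of $y$ alone.

Harris's inequality [Har60] states that, under a product measure, a bounded non-decreasing function and a bounded non-increasing function have non-positive covariance. So the conditional expectation of $\min(B,H)$ is at most its expectation for $\mathbf p=0$. ∎

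The next lemma lets us sum over all levels without losing a factor $\log T$.

**Lemma 4.3.** *If $\beta_1>0$ and $\beta_{r+1}\ge2\beta_r$ for all $r$, then*
$$\sum_{r\ge1}\beta_r\,\mathbb E\,\mathrm{loss}_k\big(\mathrm{Top}_k(\mathbf p+\xi/\beta_r)\big)\le4k\lambda.$$

*Proof.* Put $\beta_0=0$ and
$$\Psi(\beta)=\max_{|S|=k}\Big(\sum_{i\in S}\xi_i-\beta\,\mathrm{loss}_k(S)\Big)\in\big[0,\;k\max_i\xi_i\big].$$
The set $S=\mathrm{Top}_k(\mathbf p+\xi/\beta_r)$ attains $\Psi(\beta_r)$. Using the same set at $\beta_{r-1}$ gives $\Psi(\beta_{r-1})-\Psi(\beta_r)\ge\frac12\beta_r\,\mathrm{loss}_k(S)$. Sum over $r$ and use $\mathbb E\max_i\xi_i\le1+\lambda\le2\lambda$. ∎

## 5 Full Algorithm

**Phases.** For the first $64KQn_0$ rounds, player $X$ pulls arm $X+t\bmod K$ in round $t$. This warm-up supplies all samples required by $\mathrm{Survey}(1)$.

Round each $\Delta_j$ down to a power of two and delete repetitions. The players run one phase for each consecutive pair $D>D'$ of the resulting sequence, in order, until round $T$. Within the phase $(D,D')$, set
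$$\beta_r=\frac{4\lambda b^{r-1}}{D}\quad(r\ge1),\qquad n_*=\frac{n_0\beta_3^2}{2},\qquad B=\left\lceil\gamma^2\left(\frac{64KQn_0}{D'^2}+4Kn_*\right)\right\rceil.$$
The phase consists of $B$ blocks of $2m$ rounds. Note that
$$\frac{K\lambda^2L}{D'^2}\le B\le O\left(\frac{K\lambda^2L}{D'^2}\right),\qquad\sqrt{n_0B}=O\left(\frac{\sqrt K\lambda L}{D'}\right).\tag{5.1}$$
Since $\Delta_J\le\lambda\sqrt m\Delta_*$, the last phase alone has at least $T$ rounds, so the phases cover the horizon.

**Noise.** In each phase the players draw fresh shared independent copies $\xi^1,\xi^2,\dots$ of $\xi$, conditioned on the event
$$\mathcal G=\{\xi^r_i/\beta_r\le D/2\text{ for all }r,i\}.$$
Before conditioning, $\Pr[\mathcal G^c]\le\sum_rK^{1-2b^{r-1}}<1/2$. Put
$$v^r=\mathbf p+\xi^r/\beta_r,\qquad S_r=\mathrm{Top}_m(v^r),\qquad A_r=\mathrm{Top}_{m-1}(v^r).$$
Almost surely no $v^r$ has tied coordinates. The **tests** of level $r$ are $\mathrm{Select}(m,\xi^r/\beta_r)$ and, if $r\ge2$, also $\mathrm{Select}(m-1,\xi^r/\beta_r)$.

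**Assignments.** An assignment is an injection from a set of $m$ roles into $[K]$. Let $\pi_0$ be a fixed assignment, with range $S_0$. We obtain $\pi_r$, with range $S_r$, from $\pi_{r-1}$ as follows. Every role whose arm lies in $S_r$ keeps that arm. The other roles take the arms of $S_r\setminus S_{r-1}$ by a fixed rule.

The **scout** roles $s_0$ and $s_1$ are fixed arbitrarily. For $r\ge2$, $s_r$ is the role that $\pi_r$ places on the arm in $S_r\setminus A_r$. Each player computes these objects from her own test outputs, resolving any inconsistency arbitrarily. On $\mathcal E$, all players compute them correctly.

**Blocks.** A block has two turns of $m$ rounds each. In round $u$ of a turn, player $X$ holds role $X+u\bmod m$. Each player keeps a current pair $(\pi,s)$, equal to $(\pi_0,s_0)$ at the start of the phase. By default she pulls the arm that $\pi$ gives to her role.

She may use a turn to *request* an arm $i$. If $i$ is in the range of $\pi$, she plays as usual. Otherwise she pulls $i$ in the round in which she holds role $s$; we call this an **excursion**. Either way she obtains a new sample of $i$.

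**Schedule.** Time is counted in blocks from the start of the phase. Each player sets $e_1=0$ and does the following for $r=1,2,\dots$, until the phase ends.

1. At time $e_r$ she becomes **active** and starts the tests of level $r$. Samples she already holds are read at no cost in time. While she is active, the first turn of each block requests the next sample missing for these tests, if any. The second turn requests the next sample missing for $\mathrm{Survey}(D')$, if any.

2. When the tests finish, she knows the number $n_{i,k}$ of samples of each arm $i$, old or new, read by each test $k$. Let $N_r$ be the sum of these numbers, and let $N_r(u)$ be the sum of those exceeding $u$. She sets
$$f_r=2e_r+N_r,\qquad e_{r+1}=\kappa^2f_r,$$
$$\tau_r=\begin{cases}N_r(n_*),&r\le2,\\ e_r+N_r,&r\ge3,\end{cases}\qquad\qquad\mu_r=\begin{cases}\kappa N_1(n_*/\kappa),&r=1,\\ \kappa f_r,&r\ge2.\end{cases}$$

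3. She stops being active as soon as the tests have finished and the time is at least $e_r+\tau_r$.

4. At time $\mu_r$, or when she stops being active if that is later, she **moves**: her current pair becomes $(\pi_r,s_r)$.

The tests lack at most $N_r$ samples. Hence every active period ends by time $f_r$, and for $r\ge3$ it lasts exactly $\tau_r$ blocks. Superscripts will indicate the player. In the analysis we extend the schedule past time $B$, so that all these quantities are defined.

### 5.1 Properties of the Algorithm

In Lemmas 5.1–5.5 we work on $\mathcal E$, fix a phase $(D,D')$, and write $\Delta=\Delta(\mathbf p)$. We assume that each player starts the phase with all samples required by $\mathrm{Survey}(D)$. The warm-up ensures this for the first phase, and Lemma 5.2 carries it to the next.

**Lemma 5.1.** *Let $r\in\{1,2\}$.*

*(a) If $n_{i,k}>n_*/\kappa$ at level $r$, then $d_{i,k}(v^r)<1/\beta_r$.*

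*(b) If $r=1$ or $\Delta\le D$, then the active period of level $r$ lasts exactly $\tau_r$ blocks.*

*Proof.* Write $d=d_{i,k}(v^r)$. In part (a), Lemma 4.1 gives $50n_0/d^2>n_0\beta_3^2/200$. So $d<100/\beta_3\le1/\beta_r$.

For part (b), we first check that $d_{i,m}(\mathbf p)\le d+3D/2$. All coordinates of $v^r-\mathbf p$ lie in $[0,D/2]$, so for $k=m$ we even have $d_{i,m}(\mathbf p)\le d+D/2$. If $k=m-1$, then $r=2$ and $\Delta\le D$, so
$$d_{i,m}(\mathbf p)\le|p_i-p_m|+\Delta\le|v^r_i-v^r_{(m)}|+3D/2\le d+3D/2.$$

Now suppose $n_{i,k}\le n_*$. Lemma 4.1 gives $d\ge1/\beta_3=D/(4b^2\lambda)$, and hence $\max(d_{i,m}(\mathbf p),D)\le7b^2\lambda d$. By (4.2), the number of samples of $i$ that the player already holds is at least
$$\frac{Qn_0}{98\,b^4\lambda^2d^2}\ge\frac{50n_0}{d^2}\ge n_{i,k}.$$
So the tests lack at most $N_r(n_*)=\tau_r$ samples. ∎

**Lemma 5.2.** *After $B$ blocks, every player has all samples required by $\mathrm{Survey}(D')$.*

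*Proof.* If $\Delta>D$, then $\mathrm{Select}(m,0)$ reads at most $50n_0/D^2$ samples of each arm. Thus $q_i(D')=q_i(D)$, and nothing is missing.

Suppose $\Delta\le D$. By Lemma 5.1, every active period has length $\tau_r$. For $r\le2$ we have $N_r\le\tau_r+2Kn_*$. Also $e_2=\kappa^2N_1$, $e_3\le\gamma^2(N_1+N_2)$, and $e_{r+1}\le\gamma\tau_r$ for $r\ge3$. Hence for all $r\ge0$,
$$e_{r+1}\le\gamma^2(\tau_1+\dots+\tau_r+4Kn_*).$$

Let $\alpha$ be the player's number of active blocks before time $B$, and choose $r$ with $e_r\le B<e_{r+1}$. If the active period of level $r$ is over by time $B$, apply the display to $e_{r+1}$. Otherwise apply it to $e_r$, and note that the last $B-e_r$ blocks are active. Either way, $B\le\gamma^2(\alpha+4Kn_*)$.

By the choice of $B$, we get $\alpha\ge64KQn_0/D'^2\ge\sum_iq_i(D')$. Each active block supplies a missing survey sample if there is one. ∎

### 5.2 Key Characterization

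**Lemma 5.3.** *Each player makes her $r$-th move exactly at time $\mu_r$. In every block, one of the following holds.*

1. *Some player is active at a level $r$. Then all players use $(\pi_{r-1},s_{r-1})$.*
2. *No player is active. Then for some $r$, every player uses $\pi_{r-1}$ or $\pi_r$.*

*In neither case is there a collision.*

*Proof.* Let $X,Y$ be players, possibly equal. Lemma 4.1 gives $n^Y_{i,k}\le\kappa n^X_{i,k}$ in every test. Since $f_1=N_1$ and $f_{r+1}=\gamma f_r+N_{r+1}$, we have
$$f_r=\sum_{u\le r}\gamma^{r-u}N_u,\qquad\text{and so}\qquad f_r^Y\le\kappa f_r^X.\tag{5.2}$$

We claim that $Y$'s active period of level $r$ ends by time $\mu_r^X$. For $r\ge2$, this follows from (5.2). For $r=1$, Lemma 5.1(b) shows that the period ends at time
$$N_1^Y(n_*)\le\kappa N_1^X(n_*/\kappa)=\mu_1^X.$$
Taking $X=Y$ proves the first assertion of the lemma. Moreover,
$$\mu_r^X\le\kappa f_r^X\le\kappa^2f_r^Y=e_{r+1}^Y\le\mu_{r+1}^Y.$$
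So while anyone is active at level $r$, everyone has made exactly $r-1$ moves. Also, nobody makes move $r+1$ before everyone has made move $r$. This proves the dichotomy.

In every round the players hold distinct roles. In the first case, only the role $s_{r-1}$ can deviate from $\pi_{r-1}$, and only to an arm outside $S_{r-1}$. In the second case, any arm in both $S_{r-1}$ and $S_r$ has the same role under both assignments. So there is no collision. ∎

### 5.3 Regret Analysis

By Lemma 5.3, the regret of a round is $\mathrm{loss}_m$ of the set of arms pulled. Write $\delta_i=(p_m-p_i)_+$. For $i>m$ we have $\delta_i=d_{i,m}(\mathbf p)\ge\Delta$, and
$$d_{i,k}(v^r)\ge v^r_{(k)}-v_i^r\ge\delta_i-\xi_i^r/\beta_r\qquad\text{for }k\in\{m-1,m\}.\tag{5.3}$$

**Lemma 5.4.** *If $\Delta>D$, the phase has zero regret.*

*Proof.* The noise is at most $D/2$, so $S_r=[m]$ for all $r\ge1$. Every arm has $d_{i,m}(v^1)\ge\Delta-D/2>1/\beta_1$. By Lemma 5.1(a), $\mu_1=0$ for every player. So all assignments in use have range $[m]$.

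It remains to rule out excursions. The survey requests nothing, as shown in the proof of Lemma 5.2. For $i>m$, (5.3) gives $d_{i,k}(v^r)\ge\delta_i/2$. So any test reads at most $200n_0/\delta_i^2$ samples of $i$, and by (4.2) the player already holds them. ∎

**Lemma 5.5.** *Suppose $\Delta\le D$, and put $\bar\Delta=\max(\Delta,D')$. The regret of the phase, averaged over its noise, is*
$$O\left(\lambda^2L\left(\frac{m^2K}{\bar\Delta}+\frac{m^3\sqrt K}{DD'}\right)\right).$$

*Proof.* We will bound the regret by non-negative functions of the noise alone. Conditioning on $\mathcal G$ at most doubles the expectation of such a function. We may therefore compute all expectations with unconditioned noise.

Put $H_r=H(v^r)$, and let $H_r^\sharp$ be the part of this sum with $d_{i,k}(v^r)<1/\beta_r$. By Lemmas 4.1 and 5.1(a), every player has
$$N_r\le50H_r,\qquad\mu_1\le50\kappa H_1^\sharp,\qquad\tau_2\le50H_2^\sharp.\tag{5.4}$$
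For $r\ge1$, define
$$c_r=\mathrm{loss}_m(S_r)+\big(\mathrm{loss}_{m-1}(A_r)-\Delta\big)_+.$$

A round in which someone uses $\pi_0$ costs at most $m$. The other rounds are of three kinds.

- *There is no excursion.* If only $\pi_r$ is in use, the cost is at most $c_r$. If both $\pi_{r-1}$ and $\pi_r$ are in use, the set pulled lies between $S_{r-1}\cap S_r$ and $S_{r-1}\cup S_r$. By (4.1), the cost is then at most $c_{r-1}+c_r$.
- *There is an excursion from $\pi_1$.* The cost is at most $c_1+1$. Each player makes at most $2\min(B,\tau_2)$ such excursions.
- *There is an excursion from $\pi_r$, with $r\ge2$, to an arm $i\notin S_r$.* The set pulled is $A_r\cup\{i\}$, at cost $\mathrm{loss}_{m-1}(A_r)+p_m-p_i$. If $i>m$ then $\Delta\le\delta_i$, and if $i\le m$ then $\Delta\le\mathrm{loss}_m(S_r)$. So the cost is at most $c_r+2\delta_i$.

Nobody uses $\pi_r$ after time $\max_X\mu^X_{r+1}$. Let $E_i^X$ be the number of excursions of player $X$ to arm $i$. By (5.2) and (5.4), the regret of the phase is $O(\mathrm I+\mathrm{II}+\mathrm{III})$, where
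$$\mathrm I=m^2\sum_{r=1}^2\min(B,H_r^\sharp),\qquad\mathrm{II}=m\sum_{r\ge1}\sum_{u\le r+1}\gamma^{r+1-u}c_r\min(B,H_u),\qquad\mathrm{III}=\sum_{X,i}\delta_iE_i^X.$$

**Term I.** Lemma 4.2(a) and (5.1) give
$$\mathbb E\,\mathrm I=O\big(m^3\beta_2\sqrt{n_0B}\big)=O\left(\frac{m^3\sqrt K\lambda^2L}{DD'}\right).$$

**Term II.** The quantity $c_r$ depends only on the ranking of $v^r$, and distinct levels are independent. So for every $u$, including $u=r$, Lemma 4.2(b) gives
$$\mathbb E[c_r\min(B,H_u)]\le O(\beta_ug(\beta_u))\,\mathbb Ec_r.$$
For $u\le r+1$ we have $g(\beta_u)\le b\,g(\beta_r)$. Since $b=2\gamma$, we also have $\sum_{u\le r+1}\gamma^{r+1-u}\beta_u\le2b\beta_r$. Therefore
$$\mathbb E\,\mathrm{II}=O\Big(m\sum_r\beta_r\,g(\beta_r)\,\mathbb Ec_r\Big).$$
We claim that
$$\sum_r\beta_r\,\mathbb Ec_r\le8m\lambda,\qquad\text{and if }\Delta>0,\qquad\sum_r\beta_r^2\,\mathbb Ec_r=O(m\lambda^2/\Delta).\tag{5.5}$$

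The first bound follows from Lemma 4.3. It also controls the terms of the second sum with $\beta_r\Delta\le2\lambda$.

For the remaining terms, put $y=\beta_r\Delta>2\lambda$ and $M=\max_i\xi_i^r$. We always have $c_r\le2mM/\beta_r$. If $M<y$, then $S_r=[m]$, and the arm $a\in S_r\setminus A_r$ satisfies $p_a\le v_a^r\le v_m^r<p_m+\Delta$. In that case $\mathrm{loss}_{m-1}(A_r)=p_a-p_m<\Delta$, so $c_r=0$. Since
$$\mathbb E[M\mathbf 1_{M\ge y}]\le K(1+y)e^{-y}\le(1+y)e^{-y/2},$$
we obtain $\beta_r^2\,\mathbb Ec_r\le(2m/\Delta)\,y(1+y)e^{-y/2}$. The values $y$ grow geometrically in $r$, so these terms sum to $O(m/\Delta)$. This proves (5.5).

Combining (5.5) with the definition of $g$ and (5.1),
$$\mathbb E\,\mathrm{II}=O\left(\min\Big(m^2\lambda\sqrt{Kn_0B},\frac{m^2\lambda^2Kn_0}{\Delta}\Big)+m^3\lambda\sqrt{n_0B}\right)=O\left(\frac{m^2K\lambda^2L}{\bar\Delta}+\frac{m^3\sqrt K\lambda^2L}{D'}\right).$$

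**Term III.** Fix a player. Each of her excursions reveals a sample that was missing for the survey or for a test. By (4.2), the survey contributes at most
$$\sum_i\delta_iq_i(D')\le64KQn_0/\bar\Delta=O(K\lambda^2L/\bar\Delta).$$

The tests cause at most $B$ excursions in total. Arms with $0<\delta_i\le D'$ exist only if $\bar\Delta=D'$. Their test excursions then contribute at most $BD'=O(K\lambda^2L/\bar\Delta)$.

Now let $\delta_i>D'$, so that $\delta_i\ge\bar\Delta$. Divide the tests $(r,k)$ into three classes according to $d=d_{i,k}(v^r)$.

1. *Tests with $d\ge\delta_i/2$.* They read only among the first $200n_0/\delta_i^2$ samples of $i$. Together they cause at most that many excursions to $i$.
2. *Tests with $1/\beta_r\le d<\delta_i/2$.* Such a test reads at most $50n_0\beta_r^2$ samples of $i$, and (5.3) forces $\xi_i^r>\beta_r\delta_i/2$. The expected total is at most $\sum_r100n_0\beta_r^2e^{-\beta_r\delta_i/2}=O(n_0/\delta_i^2)$.
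3. *The remaining tests, which have $d<1/\beta_r$.* Each causes at most $\min(B,50n_0/d^2)$ excursions to $i$.

Weighted by $\delta_i$ and summed over arms, the first two classes contribute $O(Kn_0/\bar\Delta)$ in expectation. For the third class, (4.1) gives $\sum_{i\in S}\delta_i\le\mathrm{loss}_k(S)$ whenever $|S|=k\le m$. By Lemmas 4.2(a) and 4.3, its expected contribution is therefore
$$O\Big(\sqrt{n_0B}\sum_{r,k}\beta_r\,\mathbb E\,\mathrm{loss}_k(\mathrm{Top}_k(v^r))\Big)=O\big(m\lambda\sqrt{n_0B}\big).$$
Summing over the players gives
$$\mathbb E\,\mathrm{III}=O\left(\frac{mK\lambda^2L}{\bar\Delta}+\frac{m^2\sqrt K\lambda^2L}{D'}\right).$$
Since $D\le1$, the three estimates prove the lemma. ∎

*Proof of Theorem 2.* The warm-up has no collisions. By Lemma 5.3, no phase has any on $\mathcal E$. So the algorithm is collision-free. The event $\mathcal E^c$ contributes regret at most $m$, and the warm-up contributes $O(mK\lambda^2L)$.

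Let $\Delta\in(\Delta_{j+1},\Delta_j]$ and $\Delta(\mathbf p)\ge\Delta$. By Lemma 5.4, only phases with $D\ge\Delta$ contribute. The values $D'$ are distinct powers of two, and all but the last of these phases have $D'\ge\Delta$. Hence the sum of $1/\max(\Delta,D')$ over them is at most $3/\Delta$.

The last of these phases is the rounding of a pair $(\Delta_i,\Delta_{i+1})$ with $i\le j$, so it has $1/(DD')\le4/(\Delta_j\Delta_{j+1})$. From one phase to the next, $1/(DD')$ grows by a factor of at least $4$. Summing Lemma 5.5 now gives (1.3).

For arbitrary $\mathbf p$, sum over all phases in the same way, using $\sum1/D'\le4/\Delta_J$. ∎

### 5.4 Randomizing the Sequence

*Proof of Theorem 3.* Part 1 follows from Theorem 1, since $K/m\le K'\le K$.

For part 2, put $\phi=\rho/(\sqrt KL)$, extended by the constant $\phi(\Delta_*)$ on $[0,\Delta_*]$. We slice the region under $\phi$ horizontally. For $0\le h\le\phi(0)$, let
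$$W(h)=\sup\{y\le1:\phi(y)\ge h\},\qquad\Phi(h)=\int_0^hW(h')\,dh'=\int_0^1\min(\phi(y),h)\,dy.$$
Since $\Delta_*\le W\le1$, the function $\Phi$ is continuous and strictly increasing. By admissibility,
$$\Phi(\phi(x))\ge\int_x^1\phi\ge\frac1x\qquad\text{for }x\in[\Delta_*,1/4].$$

Call the numbers $2^k\Delta_*$, for integers $k\ge0$, grid points. For each grid point $x\le1/4$, let $I_x=\Phi^{-1}\big([\frac1{2x},\frac1x]\big)$. Draw $h_x$ from the probability density $2xW(h)$ on $I_x$, and set $Y_x=W(h_x)$. The last display gives $h_x\le\phi(x)$, so $Y_x\ge x$.

The intervals $I_x$ have disjoint interiors, and $W(h)>\Delta$ implies $h\le\phi(\Delta)$. Hence
$$\sum_x\mathbb E\left[\frac{\mathbf 1_{Y_x>\Delta}}{xY_x}\right]=2\sum_x\int_{I_x}\mathbf 1_{W(h)>\Delta}\,dh\le2\phi(\Delta).\tag{5.6}$$

We build the sequence upward from $\Delta_*$. Suppose the current term is the grid point $x$.

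- If $x>1/16$, the next term is $1$, and we stop.
- Otherwise the next term is the largest grid point strictly below $Y_{4x}$. It is at least $\max(2x,Y_{4x}/2)$ and less than $1$.

Read in reverse, this is a random sequence $1=\Delta_0>\dots>\Delta_J=\Delta_*$. The players draw it with their shared randomness and run the algorithm of Theorem 2. The resulting algorithm is collision-free.

Fix $\Delta\in[\Delta_*,1/4]$. Let $j$ satisfy $\Delta\in(\Delta_{j+1},\Delta_j]$, taking $j=J-1$ if $\Delta=\Delta_*$. Put $x=\Delta_{j+1}$. If $x>1/16$, then $1/(\Delta_j\Delta_{j+1})\le16$. Otherwise $Y_{4x}>\Delta_j\ge\Delta$ and $1/(\Delta_j\Delta_{j+1})\le8/(4xY_{4x})$. By (5.6) and the bound $\phi(\Delta)\ge\sqrt K/\Delta\ge4$,
$$\mathbb E\,\frac1{\Delta_j\Delta_{j+1}}\le16+16\phi(\Delta)\le20\phi(\Delta).$$
Averaging (1.3) over the sequence and using $KL/\Delta\le\rho(\Delta)$ gives $R_{T,\Delta}\le O(m^3\lambda^2)\rho(\Delta)$. For $\Delta=\Delta_*$, the last sentence of Theorem 2 gives the same bound on $R_{T,0}$. ∎

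## References

[ALK20] P. Alatur, K. Y. Levy and A. Krause. Multi-player bandits: the adversarial case. *Journal of Machine Learning Research* 21, 2020.

[BB20] S. Bubeck and T. Budzinski. Coordination without communication: optimal regret in two players multi-armed bandits. *COLT*, 2020.

[BBS21] S. Bubeck, T. Budzinski and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: optimal regret with neither communication nor collisions. *COLT*, 2021.

[BLPS20] S. Bubeck, Y. Li, Y. Peres and M. Sellke. Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. *COLT*, 2020.

[BP19] E. Boursier and V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

[EMM06] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7, 2006.

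[Gan26] C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

[Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.

[HCT22] W. Huang, R. Combes and C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*, 2022.

[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71, 2005.

[LS22] A. Liu and M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. *COLT*, 2022. arXiv:2202.09653.

[PBJ23] A. Pacchiano, P. Bartlett and M. I. Jordan. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. *ALT*, 2023.
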